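\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\K}{\bm K}
\newcommand{\al}{\bm\alpha}
\newcommand{\Krein}{Kre\u{\i}n}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}
\title{\bf The Limits of \Krein-Regularized Least Squares:\\
the Rate $m^{-1/a}$ and a Weyl Law for the Negative Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask how fast least squares in a reproducing kernel \Krein\ space can learn when the regularizer keeps the sign of the indefinite inner product. Consider a stationary kernel on $\R^d$ whose spectral density is negative on a bounded set and decays like $\exp(-c|\omega|^a)$ with $a>1$. A difference of two Gaussians has $a=2$. For every sign-preserving spectral penalty and every radius of the spherical constraint, we prove that the excess risk on $m$ samples is at least $m^{-1/a-o(1)}$. The best in-sample error, even with oracle tuning, is asymptotic to $\kappa m^{-1/a}$ times the noise variance. The constant $\kappa$ is explicit and does not depend on the input distribution. Smoother kernels thus learn more slowly, and the rates close to $1/m$ stated by Liu, Shi, Huang, Yang and Suykens for smooth kernels are unattainable here. The proofs rest on a description of the spectrum of the kernel matrix: it has $(\kappa+o(1))m^{1-1/a}$ negative eigenvalues, and we determine the decay of the eigenvalues of both signs. For $a\le1$ the number of negative eigenvalues is at most polylogarithmic.
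\end{abstract}

\section{Introduction}
Many similarity functions are symmetric without being positive definite. Those that are differences of positive definite kernels generate reproducing kernel \Krein\ spaces (RKKS), in which $\langle f,f\rangle$ takes both signs \cite{Ong}. One can learn in such a space by seeking a saddle point of the regularized risk \cite{Ong}, or by minimizing the risk with separate penalties on the positive and negative parts of $f$, possibly on a sphere \cite{OG18,OG19}.

Liu, Shi, Huang, Yang and Suykens \cite{Liu} began the approximation analysis of these methods. They minimize the empirical risk plus $\lambda\langle f,f\rangle$ over a ball. For infinitely smooth kernels they state rates arbitrarily close to $1/m$, as in a reproducing kernel Hilbert space (RKHS). Their analysis passes through the spectrum of the kernel matrix. It leaves the numbers $p$ and $q$ of positive and negative eigenvalues unspecified, and treats the condition numbers of the two parts of the spectrum as constants. They also point out that the eigenvalue decay of indefinite kernel matrices had not been studied.

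We determine these spectral quantities for a class that contains their Delta-Gauss example up to sign, and find that $q$ governs the learning rate. If the spectral density has tail exponent $a>1$ and is negative on a bounded set, then $q\sim\kappa m^{1-1/a}$ in every dimension. No reweighting of the eigenvalues that keeps their signs can then have a power index above $1/a$. For the error on the sample we obtain the exact optimum, including its constant.

For positive definite kernels, the eigenvalue decay under such tails goes back to Widom \cite{Widom}; see \cite{JAT,KO} for recent bounds on effective dimensions and condition numbers. Smooth kernel matrices are compared with polynomial spaces in the theory of the flat limit \cite{BU}, where $m$ is fixed. For indefinite kernels, \cite{GMO} studies when the number of negative eigenvalues can be unbounded, and \cite{KMS} studies limiting signatures of squared distance matrices. Closest in method is the work of Pushnitski and Rozenblum \cite{PR} on Bargmann--Toeplitz operators with sign-changing symbols. They too count eigenvalues through the index of a form on polynomials. We have to compute the corresponding index to leading order, and carry the comparison to the bottom of the spectrum of a random matrix. The latter requires an interpolation theorem for random points at the critical degree.

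Section~\ref{sec:pre} collects the classical tools. Section~\ref{sec:main} gives the setting and the results. Section~\ref{sec:sol} describes the minimizers, and Section~\ref{sec:proof} proves the theorems. Section~\ref{sec:con} concludes, and the appendices prove three supporting propositions.

\section{Preliminaries}\label{sec:pre}
Throughout, $x_1,x_2,\dots$ are independent with a law $\rho_X$ that has a bounded density on $X=[0,1]^d$. The density may vanish on part of $X$. Constants $c,C>0$ change from line to line. They may depend on fixed parameters, but not on $m$ or on a degree $\nu$. ``With high probability'' (w.h.p.) means with probability $1-O(m^{-2})$, so that the event holds almost surely for all large $m$. We write $\|f\|_m^2=\frac1m\sum_i|f(x_i)|^2$, $\|f\|_\infty=\sup_X|f|$, $B_1$ for the unit ball of $\R^d$, and $|D|$ for the Lebesgue measure of $D$.

Let $\PP_\nu$ be the polynomials in $d$ variables of total degree at most $\nu\ge1$. Its dimension is $N_\nu\sim\nu^d/d!$, so the critical degree for $m$ points is
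\[ n:=(d!\,m)^{1/d}. \]
The Euclidean norm $\|P\|$ of the coefficients of $P\in\PP_\nu$ agrees with $\|P\|_\infty$ up to a factor $e^{C\nu}$.

\begin{lemma}[Remez inequality \cite{BG}]\label{lem:remez}
For a cube $Q$, a real $P\in\PP_\nu\setminus\{0\}$ and $t>0$, the set $\{x\in Q:|P(x)|\le t^\nu\sup_Q|P|\}$ has measure at most $4dt|Q|$. Consequently
\begin{equation}\label{eq:small}
\rho_X\{|P|\le e^{-t\nu}\|P\|\}\le Ce^{-t}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:vc}
There is $C_0$ with the following property. Let $E\subseteq\PP_\nu$ be a fixed real subspace and $l\ge C_0\dim E$. With probability at least $1-Ce^{-cl}$, every $P\in E$ satisfies $|P(x_i)|\ge e^{-C\nu}\|P\|$ for at least half of the indices $i\le l$.
\end{lemma}
\begin{proof}
For large $C$, the sets $\{|P|<e^{-C\nu}\|P\|\}$ have probability at most $1/4$ by \eqref{eq:small}. Their VC dimension is $O(\dim E)$. Apply the Vapnik--Chervonenkis inequality \cite{VC} with deviation $1/4$.
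\end{proof}

Let $PW_R\subset L^2(\R^d)$ consist of the functions whose Fourier transform is supported in $RB_1$.

\begin{lemma}[Szeg\H{o}'s theorem \cite{KMSz,Landau}]\label{lem:szego}
Let $w\in L^1\cap L^\infty(\R^d)$ be real and $\theta>0$. Let $n_R$ count the eigenvalues above $\theta$ of the form $\int w|g|^2$ on $PW_R$. As $R\to\infty$,
\[ |\{w>\theta\}|-o(1)\le\frac{(2\pi)^d\,n_R}{|B_1|R^d}\le|\{w\ge\theta\}|+o(1). \]
\end{lemma}

\section{Problem Setting and Main Results}\label{sec:main}
\subsection{Problem setting}
We observe an independent sample $\bm z=\{(x_i,y_i)\}_{i=1}^m$ from a law $\rho$ with regression function $f_\rho$. The kernel matrix $\K=[k(x_i-x_j)]$ has eigenvalues $\sigma_j$ and orthonormal eigenvectors $\bm v_j$, chosen measurably. Of the eigenvalues, $p$ are positive and $q$ are negative.

\begin{definition}[sign-preserving regularization]
Given $\phi:\R\to\R$ and $0<r<\infty$, let $f_{\bm z}=\sum_i\alpha_ik(\cdot-x_i)$, where $\al$ is a global minimizer of
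\begin{equation}\label{eq:prob}
\frac1m\|\K\al-\bm y\|^2+\al^{\top}\phi(\K)\al
\quad\text{subject to}\quad \al\in\operatorname{range}\K,\quad\al^{\top}\K^2\al\le mr^2 .
\end{equation}
We call $\phi$ \emph{sign-preserving} if $\sigma\phi(\sigma)\ge0$ for all $\sigma$.
\end{definition}
The choice $\phi(\sigma)=\lambda\sigma$ is the problem of \cite{Liu}. We discard null vectors of $\K$, which affect neither its objective nor its constraint. The definition also allows separate weights for the two signs, or a separate weight for each eigenvalue. As in \cite{Liu}, $\pi_B$ denotes truncation to $[-B,B]$.

\subsection{Main results}
\begin{assumption}[kernel]\label{as:k}
For some $a,\zeta>0$,
\[ k(x)=\int_{\R^d}e^{i\omega\cdot x}h(\omega)W(\omega)\,d\omega,\qquad W(\omega)=e^{-2\zeta|\omega|^a}. \]
Here $h$ is real, even, bounded and almost everywhere nonzero, $\liminf_{|\omega|\to\infty}h(\omega)>0$, and $\Omega=\{h<0\}$ has positive measure. Except in Proposition~\ref{pr:sub}, we assume $a>1$.
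\end{assumption}
Splitting $h$ by sign gives a positive decomposition of $k$, and hence an RKKS. Put
\begin{equation}\label{eq:kappa}
b=1-\frac1a,\qquad\gamma_a=\int_0^1\frac{y^{a-1}\,dy}{\sqrt{1-y^2}},\qquad
\kappa=\frac{|B_1|\,|\Omega|}{(2\pi b)^d}\Big(\frac{\zeta}{\gamma_a}\Big)^{d/a}(d!)^{b}.
\end{equation}
\noindent{\bf Remark:} Dilation leaves $\kappa$ unchanged, so any compact subset of $\R^d$ can replace the cube. The Delta-Gauss kernel $k(x)=e^{-|x|^2/\tau_2}-e^{-|x|^2/\tau_1}$ with $\tau=\tau_1/\tau_2>1$ has $a=2$ and $\zeta=\tau_2/8$. Its set $\Omega$ is the ball of squared radius $2d\log\tau/(\tau_1-\tau_2)$, and therefore
\[ \kappa=\frac{\sqrt{d!}}{2^d\,\Gamma(1+d/2)^2}\Big(\frac{d\log\tau}{\tau-1}\Big)^{d/2}. \]

\begin{assumption}[target and noise]\label{as:f}
We have $f_\rho=k*\vartheta$ for a finite signed measure $\vartheta$ on $X$, and $\iint k(x-x')f_\rho(x)f_\rho(x')\,d\rho_Xd\rho_X>0$. The noise $y-f_\rho(x)$ is independent of $x$, and has variance $\varsigma^2>0$ and a finite fourth moment.
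\end{assumption}
\noindent{\bf Remark:} Such a target lies in the RKKS, which is the most favorable case in \cite{Liu}. Any eigenfunction of the integral operator of $k$ with a positive eigenvalue qualifies.

\begin{theorem}[lower bound on learning rates]\label{th:rate}
Under Assumptions~\ref{as:k} and~\ref{as:f}, let the noise be Gaussian and $B>\|f_\rho\|_\infty$. Let a sign-preserving $\phi$ and a radius $r$ be chosen by any measurable rule from $m$, $\rho$, the inputs and the numbers $|\bm v_j^{\top}\bm y|$. Then
\[ \E\,\|\pi_B(f_{\bm z})-f_\rho\|^2_{L^2_{\rho_X}}\ \ge\ m^{-1/a-o(1)}. \]
With $\rho_X$ and $f_\rho$ fixed, the same bound holds for the supremum over centered noise laws supported in $[-1,1]$.
\end{theorem}

On the sample we can allow arbitrary dependence on the data, and identify the optimum.

\begin{theorem}[exact oracle error]\label{th:oracle}
Under Assumptions~\ref{as:k} and~\ref{as:f},
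\[ m^{1/a}\,\inf\|f_{\bm z}-f_\rho\|_m^2\ \longrightarrow\ \varsigma^2\kappa\quad\text{in probability}, \]
where the infimum is over all sign-preserving $\phi$, all $r$ and all minimizers of \eqref{eq:prob}. The limit is attained by $\phi(\sigma)=\max(\sigma,0)/m$ with any fixed $r^2>\E y^2$. With the same radius, the sign-reversing choice $\phi(\sigma)=|\sigma|/m$ has error $O_P(m^{-1}\log^dm)$.
\end{theorem}

Both theorems come from the following law. Let $\lambda_1^\pm\ge\lambda_2^\pm\ge\cdots$ be the positive eigenvalues of $\pm\K/m$, and let $\Phi(t)=\frac{2b}{d}(d!\,t)^{1/d}\log t$.

\begin{theorem}[spectrum of the kernel matrix]\label{th:spec}
Under Assumption~\ref{as:k}, for every $\epsilon>0$ there is $j_0$ such that w.h.p.
\[ (1-\epsilon)\kappa m^{b}\le q\le m-p\le(1+\epsilon)\kappa m^{b}, \]
and
\begin{align*}
\Big|\frac{\log(1/\lambda_j^+)}{\Phi(j)}-1\Big|&\le\epsilon\qquad\text{for }j_0\le j\le(1-\epsilon)p,\\
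\Big|\frac{\log(1/\lambda_j^-)}{\Phi((j/\kappa)^{1/b})}-1\Big|&\le\epsilon\qquad\text{for }j_0\le j\le(1-\epsilon)q.
\end{align*}
\end{theorem}

\begin{corollary}[condition numbers]\label{cor:cond}
Let $C_1=\lambda_1^+/\lambda_p^+$ and $C_2=\lambda_1^-/\lambda_q^-$. Almost surely $\liminf_m\log C_i/\Phi(m)\ge1$ for $i=1,2$. For almost every sufficiently small $\theta$, the kernel with $h-\theta$ in place of $h$ has $\log C_i/\Phi(m)\to1$ almost surely.
\end{corollary}

The condition $a>1$ is the exact threshold for polynomial growth of $q$.

\begin{proposition}\label{pr:sub}
Under Assumption~\ref{as:k}, w.h.p.\ $m-p\le C$ if $a<1$, and $m-p\le C\log^dm$ if $a=1$.
\end{proposition}

\noindent{\bf Remark:} We compare these results with \cite{Liu}.\\
\textit{i}) Our kernels are $C^\infty$, the extreme eigenvalues of both signs have order $m$, and the target is in the RKKS. For this case \cite[Section 3.2]{Liu} states a power index arbitrarily close to $1$. Theorem~\ref{th:rate} excludes every index above $1/a$. The constant in their hypothesis error bound \cite[Section 5.2]{Liu} contains $C_1$, which by Corollary~\ref{cor:cond} grows faster than any power of $m$.\\
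\textit{ii}) The two signs decay differently. For the Delta-Gauss kernel, $\log(1/\lambda_j^+)\asymp j^{1/d}\log j$ and $\log(1/\lambda_j^-)\asymp j^{2/d}\log j$.\\
\textit{iii}) The experiments of \cite{Liu} use $-k$ with $\tau=10$. The proof of Theorem~\ref{th:rate} sees the sign of the kernel only through Assumption~\ref{as:f} and the eigenvalue count in Proposition~\ref{pr:lev}. For $-k$ that count has order $m$, and the lower bound becomes $m^{-o(1)}$.\\
\textit{iv}) We prove sharpness for the in-sample error. In $L^2_{\rho_X}$ we prove only the lower bound. Saddle points that are not minimizers are outside our scope.

\section{Solution to the Regularized Problem}\label{sec:sol}
Let $Y_j,F_j,Z_j,U_j$ be the coordinates along $\bm v_j$ of $\bm y$, of $\bm f=(f_\rho(x_i))_i$, of $\bm y-\bm f$ and of $\K\al$. A set of indices as a subscript denotes a subvector. With $\bm k_x=(k(x-x_i))_i$,
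\[ f_{\bm z}=\sum_{\sigma_j\ne0}U_j\psi_j,\qquad\psi_j(x)=\bm v_j^{\top}\bm k_x/\sigma_j , \]
and the values of $\psi_j$ on the sample form the vector $\bm v_j$.

Put $\theta_j=m\phi(\sigma_j)/\sigma_j^2$. Problem \eqref{eq:prob} minimizes $\sum_{\sigma_j\neq0}\{(U_j-Y_j)^2+\theta_jU_j^2\}$ over $\|U\|^2\le mr^2$. By the optimality conditions for trust region problems \cite{MS}, a feasible $U$ is a global minimizer exactly when some $\mu\ge0$ satisfies $\mu(mr^2-\|U\|^2)=0$ and
\begin{equation}\label{eq:kkt}
(1+\mu+\theta_j)U_j=Y_j,\qquad 1+\mu+\theta_j\ge0\qquad(\sigma_j\ne0).
\end{equation}
For sign-preserving $\phi$ this gives
\begin{equation}\label{eq:order}
|U_j|\le\frac{|Y_j|}{1+\mu}\quad(\sigma_j>0),\qquad\qquad|U_j|\ge\frac{|Y_j|}{1+\mu}\quad(\sigma_j<0).
\end{equation}
Thus the noise along negative eigenvectors can be shrunk only by shrinking the signal along positive ones.

If no $Y_j$ vanishes, the inequalities in \eqref{eq:kkt} are strict and the minimizer is unique. Changing the sign of one $Y_j$ then changes the sign of $U_j$, and leaves $\mu$ and the other coordinates fixed.

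\section{Framework of Proofs}\label{sec:proof}
We first compare $\K$ with a form on polynomials and prove Theorem~\ref{th:spec}. We then separate signal from noise, transfer the eigenvalue count to a new input point, and derive the rates.

\subsection{Reduction to polynomials}
Write $\|g\|_W^2=\int|g|^2W$ and $[g]=\int h|g|^2W$. For $\al\in\mathbb C^m$ set $A\al(\omega)=m^{-1/2}\sum_j\alpha_je^{i\omega\cdot x_j}$. Then
\[ \al^*\K\al/m=[A\al]. \]
Let $T_\nu$ take the Taylor polynomial of degree $\nu$ at the origin. We have
\[ |A\al-T_\nu A\al|\le\|\al\|\frac{(\sqrt d|\omega|)^{\nu+1}}{(\nu+1)!},\qquad\int|\omega|^lW\le e^{Cl}l^{l/a}\quad(l\ge1). \]
These bounds, and the same expansion under the integral that defines $k$, give
\begin{equation}\label{eq:tail}
\|A\al-T_\nu A\al\|_W\le e^{C\nu}\nu^{-b\nu}\|\al\|,\qquad\sup_{[-1,1]^d}|k-T_\nu k|\le e^{C\nu}\nu^{-b\nu}.
\end{equation}
For $g\in\PP_\nu$, expansion in Legendre polynomials on $\omega+[0,1]^d$ gives
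\begin{equation}\label{eq:nik}
|g(\omega)|\le(\nu+1)^de^{\zeta(|\omega|+\sqrt d)^a}\|g\|_W .
\end{equation}
Hence the coefficients of $g(\nu^{1/a}\,\cdot)$ are at most $e^{C\nu}\|g\|_W$. Since $\beta!\le\nu^{|\beta|}$ for $|\beta|\le\nu$,
\begin{equation}\label{eq:coef}
|\partial^\beta g(0)|\le e^{C\nu}\nu^{b|\beta|}\|g\|_W .
\end{equation}
The next two propositions are proved in Appendices~\ref{app:int} and~\ref{app:ind}.

\begin{proposition}[interpolation and sampling]\label{pr:int}
Fix $\epsilon,\delta\in(0,1)$. The following hold w.h.p.\\
i) For $\nu=\lceil(1+\epsilon)n\rceil$ there are $\ell_i\in\PP_\nu$ with $\ell_i(x_j)=1_{i=j}$ and $\|\ell_i\|\le\nu^{\delta\nu}$ for all $i,j\le m$.\\
ii) For all $\nu\le(1-\epsilon)n$ and $P\in\PP_\nu$, we have $\|P\|\le e^{C\nu}\nu^{\delta\nu}\|P\|_m$.
\end{proposition}

Put $R_\nu(\zeta)=b^{-1}(\zeta/\gamma_a)^{1/a}\nu^b$ and $\Lambda_\nu=(2\pi)^{-d}|B_1|R_\nu(\zeta)^d$.

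\begin{proposition}[index on polynomials]\label{pr:ind}
Let $h$ be bounded and real, with $\liminf_{|\omega|\to\infty}h>0$. Let $\ind_\nu(h)$ be the largest dimension of a subspace of $\PP_\nu$ on which $\int h|g|^2W$ is negative definite. Then
\[ |\{h<0\}|-o(1)\le\ind_\nu(h)/\Lambda_\nu\le|\{h\le0\}|+o(1). \]
\end{proposition}

\begin{lemma}\label{lem:smin}
For each $\epsilon>0$, w.h.p.\ $\|A\al\|_W\ge n^{-(b+\epsilon)n}\|\al\|$ for all $\al$.
\end{lemma}
\begin{proof}
Let $\delta$ be small, $\nu=\lceil(1+\delta)n\rceil$ and $\|\al\|=1$. The moments $M_\beta=m^{-1/2}\sum_j\alpha_jx_j^\beta$ satisfy $\partial^\beta A\al(0)=i^{|\beta|}M_\beta$. Since $\alpha_i=\sum_j\alpha_j\ell_i(x_j)$, Proposition~\ref{pr:int} i) yields some $|\beta|\le\nu$ with $|M_\beta|\ge\nu^{-2\delta\nu}$. By \eqref{eq:coef}, $\|T_{2\nu}A\al\|_W\ge e^{-C\nu}\nu^{-(b+2\delta)\nu}$. By \eqref{eq:tail} the remainder is at most $e^{C\nu}\nu^{-2b\nu}$, which is negligible when $2\delta<b$. Now take $\delta$ small in terms of $\epsilon$.
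\end{proof}

\subsection{Count the eigenvalues}
\begin{proof}[Proof of Theorem~\ref{th:spec}]
Let $\mathcal N_\pm(t)=\#\{j:\lambda_j^\pm>t\}$, $D_+(\nu)=\nu^d/d!$ and $D_-(\nu)=|\Omega|\Lambda_\nu=\kappa D_+(\nu)^b$. Fix $\epsilon\in(0,1/2)$. We claim that there is $\nu_0$ such that w.h.p.
\begin{align}
\mathcal N_\pm(\nu^{-(2b+\epsilon)\nu})&\ge(1-\epsilon)D_\pm(\nu)&&\text{for }\nu_0\le\nu\le(1-\epsilon)n,\label{eq:low}\\
\mathcal N_\pm(\nu^{-(2b-\epsilon)\nu})&\le(1+\epsilon)D_\pm(\nu)&&\text{for }\nu\ge\nu_0,\label{eq:up}\\
m-p&\le(1+\epsilon)D_-(\lceil(1+\epsilon)n\rceil).\label{eq:tot}
\end{align}
Since $h\ne0$ almost everywhere, Proposition~\ref{pr:ind} lets us fix $\theta>0$ such that both numbers $\ind_\nu(h\pm\theta)$ lie between $(1-\epsilon)D_-(\nu)$ and $(1+\epsilon)D_-(\nu)$ for large $\nu$.

\smallskip\noindent{\bf Step 1: Lower count.}
Let $\nu'=\lceil(1+\epsilon/2)\nu\rceil\le(1-\epsilon/3)n$ and $\delta=b\epsilon/10$. The moment map $\al\mapsto(M_\beta)_{|\beta|\le\nu'}$ is the transpose of the sampling map $P\mapsto m^{-1/2}(P(x_i))_i$. By Proposition~\ref{pr:int} ii), it has a right inverse of norm at most $\nu^{2\delta\nu}$ for large $\nu$. With \eqref{eq:coef} we obtain a linear map $g\mapsto\al$ on $\PP_\nu$ such that
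\[ T_{\nu'}A\al=g,\qquad\|\al\|\le\nu^{(b+3\delta)\nu}\|g\|_W . \]
By \eqref{eq:tail}, $\|A\al-g\|_W\le e^{C\nu}\nu^{-b\epsilon\nu/5}\|g\|_W$. So if $g\ne0$ and $\pm[g]\ge\theta\|g\|_W^2$, then
\[ \pm\al^*\K\al/m\ge\tfrac\theta2\|g\|_W^2>\nu^{-(2b+\epsilon)\nu}\|\al\|^2 . \]
The condition on $g$ holds on a subspace of dimension $\ind_\nu(h+\theta)$ for the minus sign, and $N_\nu-\ind_\nu(h-\theta)$ for the plus sign. The min-max principle gives \eqref{eq:low}.

\smallskip\noindent{\bf Step 2: Upper count.}
On either spectral subspace counted in \eqref{eq:up}, $\|A\al\|_W\ge c\,\nu^{-(b-\epsilon/2)\nu}\|\al\|$ because $h$ is bounded. By \eqref{eq:tail}, $g=T_\nu A\al$ satisfies
\begin{equation}\label{eq:close}
\|A\al-g\|_W\le o(1)\|A\al\|_W\qquad(\nu\to\infty).
\end{equation}
So $T_\nu A$ is injective on this subspace, whose dimension is therefore at most $N_\nu$. For the minus sign we also get $[g]<\theta\|g\|_W^2$ when $\al\ne0$, so the dimension is at most $\ind_\nu(h-\theta)$. This proves \eqref{eq:up}.

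For $\nu=\lceil(1+\epsilon)n\rceil$, Lemma~\ref{lem:smin} with $b\epsilon/2$ in place of $\epsilon$ gives \eqref{eq:close} for \emph{all} $\al$. The same argument on the nonpositive spectral subspace proves \eqref{eq:tot}.

\smallskip\noindent{\bf Step 3: Inversion.}
Use \eqref{eq:low}--\eqref{eq:tot} with a parameter $\epsilon'$ much smaller than the $\epsilon$ of the theorem. Since $D_-(n)=\kappa m^b$, the bounds on $q$ and $m-p$ follow. Let $j$ be in one of the stated ranges. The least $\nu$ with $(1-\epsilon')D_\pm(\nu)\ge j$ is admissible in \eqref{eq:low}, and gives a lower bound on $\lambda^\pm_j$. The largest $\nu$ with $(1+\epsilon')D_\pm(\nu)<j$ gives an upper bound by \eqref{eq:up}. It remains to note that $2b\nu\log\nu\sim\Phi(D_+(\nu))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cond}]
Theorem~\ref{th:spec} at $j_0$ gives $c\le\lambda_1^\pm\le C$. At $j=\lfloor(1-\epsilon)p\rfloor$ and $j=\lfloor(1-\epsilon)q\rfloor$ it then gives the lower bounds.

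Let $H$ be the compression of multiplication by $h$ to the range of $A$ in $L^2(W)$. The set of $\theta$ within $m^{-3}$ of the spectrum of $H$ has measure at most $2m^{-2}$. By Fubini and Borel--Cantelli, almost every $\theta$ is almost surely outside this set for large $m$. By Lemma~\ref{lem:smin}, every eigenvalue of $A^*(H-\theta)A$ then has modulus at least $m^{-3}n^{-2(b+\epsilon)n}$. This gives the matching upper bounds.
\end{proof}

\subsection{Separate signal from noise}
Write $|\vartheta|$ for the total variation of a measure.

\begin{lemma}\label{lem:quad}
Let $C_0N_\nu\le m$. W.h.p., for every signed measure $\vartheta$ on $X$ there is $\bm w\in\R^m$ with
\[ \|\bm w\|\le e^{C\nu}m^{-1/2}|\vartheta|,\qquad\Big\|k*\vartheta-\sum_iw_ik(\cdot-x_i)\Big\|_\infty\le e^{C\nu}\nu^{-b\nu}|\vartheta| . \]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:vc}, $|\int P\,d\vartheta|\le e^{C\nu}|\vartheta|\,\|P\|_m$ on $\PP_\nu$. By duality, some $\bm w$ of the stated norm satisfies $\sum_iw_iP(x_i)=\int P\,d\vartheta$ on $\PP_\nu$. Apply this to $P=(T_\nu k)(x-\cdot)$ and use \eqref{eq:tail}.
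\end{proof}

Let $\nu_1$ be the least integer with $\nu_1^{b\nu_1}\ge m^4$. Then $\nu_1=O(\log m/\log\log m)$, so $e^{C\nu_1}=m^{o(1)}$. Define
\[ L=\{j:|\sigma_j|>1/m\},\qquad I=\{j:\sigma_j>1/m\},\qquad J=\{j:-1/m\le\sigma_j<0\}. \]

\begin{lemma}\label{lem:lead}
W.h.p.\ $\bm f=\K\bm w+\bm\Delta$ with $\|\bm w\|\le m^{-1/2+o(1)}$ and $\|\bm\Delta\|\le m^{-3}$, and
\[ \#L\le C\log^dm,\quad\|F_{L^c}\|\le m^{-3/2+o(1)},\quad\|F_I\|\ge c\sqrt m,\quad\Big\|\sum_{j\in L}\psi_j^2\Big\|_\infty\le m^{-1+o(1)}. \]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:quad} at degree $\nu_1$ gives the decomposition of $\bm f$, and hence the bound on $F_{L^c}$. For a point mass it gives the same decomposition of $\bm k_x$, and hence the last bound. By \eqref{eq:tail}, $\K$ is within $m^{-3+o(1)}$ of a matrix of rank at most $N_{\nu_1}$, which bounds $\#L$. Finally, Assumption~\ref{as:f} and the bounded differences inequality give $\bm f^{\top}\K\bm f\ge cm^2$ w.h.p., whereas $\bm f^{\top}\K\bm f\le Cm\|F_I\|^2+C$.
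\end{proof}

\subsection{Bound the variance at a new point}
Let $V=\sum_{\sigma_j<0}\psi_j^2$. Its average over the sample is $q/m$. We need a bound of the same order off the sample, and it must survive truncation. We treat the addition of a point as a multiplicative perturbation, in the manner of relative perturbation theory \cite{Li}. The resulting estimate needs no spectral gap.

\begin{lemma}\label{lem:pert}
Let $\bm w\in\R^m$ have projection $\bm w_-$ on the negative spectral subspace of $\K$, and let $\bm M=[\bm I,\bm w]^{\top}\K[\bm I,\bm w]$. The projection of the last basis vector $\bm e\in\R^{m+1}$ on the negative spectral subspace of $\bm M$ has norm at most $\|\bm w_-\|$.
\end{lemma}
\begin{proof}
Define $\bm M_0$ like $\bm M$, with $\bm w-\bm w_-$ in place of $\bm w$. Its negative spectral subspace is that of $\K$, embedded in $\R^m\times\{0\}$. So its orthonormal eigenvectors $\bm u_l$ with eigenvalues $t_l\ge0$ span a space that contains $\bm e$ and is orthogonal to $(\bm w_-,0)$.

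Put $\bm N=(\bm w_-,0)\bm e^{\top}$. Then $\bm N^2=0$, $\bm u_l^{\top}\bm N=0$ and $\bm M=(\bm I+\bm N)^{\top}\bm M_0(\bm I+\bm N)$. Let $\bm\xi_i$ be orthonormal eigenvectors of $\bm M$ with eigenvalues $-s_i<0$. Multiplying the identity $\bm M_0(\bm I+\bm N)\bm\xi_i=-s_i(\bm I-\bm N^{\top})\bm\xi_i$ by $\bm u_l^{\top}$ gives
\[ (s_i+t_l)\,\bm u_l^{\top}\bm\xi_i=s_i\,\bm u_l^{\top}\bm N^{\top}\bm\xi_i . \]
Therefore $\sum_i(\bm e^{\top}\bm\xi_i)^2\le\sum_{i,l}(\bm u_l^{\top}\bm\xi_i)^2\le\|\bm N\|_F^2=\|\bm w_-\|^2$.
\end{proof}

\begin{proposition}\label{pr:lev}
For large $m$, $\E\int\min(1,V)\,d\rho_X\ge c\,m^{-1/a}$.
\end{proposition}
\begin{proof}
Let $x=x_{m+1}$, and let $\K'$ be the kernel matrix of all $m+1$ points. Take $\nu=\lfloor c'n\rfloor$, with $c'$ small enough for Lemma~\ref{lem:quad}, and put $t=\nu^{-b\nu/4}$. Apply that lemma to the point mass at $x$. W.h.p.\ it gives $\bm w$ with $\|\bm w\|\le e^{C\nu}$ and
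\[ \|\bm k_x-\K\bm w\|+|k(0)-\bm w^{\top}\bm k_x|\le e^{C\nu}t^4 . \]
Delete the components of $\bm w$ with $-t^2\le\sigma_j<0$, and form $\bm M$ as in Lemma~\ref{lem:pert}. Then $\|\K'-\bm M\|_F\le e^{C\nu}t^2$. For $\sigma_j<-t^2$ we have $|\bm v_j^{\top}\bm w-\psi_j(x)|\le e^{C\nu}t^2$, so $\|\bm w_-\|\le\sqrt{V(x)}+e^{C\nu}t^2$.

The function $\Psi(\sigma)=\min(1,\max(0,-\sigma/t))$ is $t^{-1}$-Lipschitz. It has the same Lipschitz constant on symmetric matrices in the Frobenius norm. By Lemma~\ref{lem:pert},
\[ \|\Psi(\K')\bm e\|\le\min\big(1,\sqrt{V(x)}\big)+e^{C\nu}t , \]
and $e^{C\nu}t$ is smaller than any power of $1/m$. By exchangeability,
\[ \E\|\Psi(\K')\bm e\|^2=\frac{\E\operatorname{tr}\Psi(\K')^2}{m+1}. \]
By \eqref{eq:low} with $\epsilon=b/2$ and degree $\lfloor\nu/20\rfloor$, w.h.p.\ $\K'$ has at least $cm^b$ eigenvalues below $-t$. The right-hand side is thus at least $cm^{b-1}=cm^{-1/a}$.
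\end{proof}

\subsection{Derive the rates}
\begin{proof}[Proof of Theorem~\ref{th:oracle}]
By Theorem~\ref{th:spec} and Lemma~\ref{lem:lead}, $\#J\sim\kappa m^b$ almost surely. Given the inputs, $\|Z_J\|^2$ has mean $\varsigma^2\#J$ and variance $O(\#J)$. Hence $\|Y_J\|^2=(\varsigma^2\kappa+o_P(1))m^b$. Also $\|Y_I\|=(1+o_P(1))\|F_I\|$. By \eqref{eq:order}, every minimizer satisfies
\[ \sqrt m\,\|f_{\bm z}-f_\rho\|_m\ge\max\Big\{\|F_I\|-\frac{\|Y_I\|}{1+\mu},\ \frac{\|Y_J\|}{1+\mu}-\|F_J\|\Big\}. \]
Fix $\epsilon>0$. If $\mu>\epsilon$, the first term has order $\sqrt m\gg m^{b/2}$. If $\mu\le\epsilon$, the second is at least $\|Y_J\|/(1+\epsilon)-o(1)$. This proves the lower bound.

For $\phi(\sigma)=\max(\sigma,0)/m$, the unconstrained minimizer is $U_j=c_jY_j$, with $c_j=1$ for $\sigma_j<0$ and $c_j=\sigma_j/(1+\sigma_j)$ otherwise. Since $\|U\|\le\|\bm y\|$, it is feasible with probability tending to one. Since $(1-c_j)|\sigma_j|\le1$, its bias vector has norm at most $\|\bm w\|+\|\bm\Delta\|=o(1)$. Moreover $\sum_{j\notin J}c_j^2\le\#L+1$. So $m\|f_{\bm z}-f_\rho\|_m^2=(1+o_P(1))\|Z_J\|^2$, as required.

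For $\phi(\sigma)=|\sigma|/m$ we have $c_j=|\sigma_j|/(1+|\sigma_j|)$. The bias obeys the same bound, and $\sum_jc_j^2\le\#L+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Since $B>\|f_\rho\|_\infty$, it suffices to bound the expectation of $\mathcal L=\int\min(1,|f_{\bm z}-f_\rho|^2)\,d\rho_X$. Condition on inputs that satisfy Lemma~\ref{lem:lead}.

\smallskip\noindent{\bf Step 1: Symmetrization.}
The $Y_j$ are independent with laws $N(F_j,\varsigma^2)$. Replace their means by zero for $j\notin L$. This changes the law by at most $m^{-3/2+o(1)}$ in total variation, which is negligible. Now condition also on $Y_L$ and on all $|Y_j|$. We may assume $\|Z_I\|\le\|F_I\|/2$, which holds w.h.p. By Section~\ref{sec:sol}, the quantities $\phi$, $r$, $\mu$, $U_L$ and $|U_j|$ are now fixed, and
\[ f_{\bm z}-f_\rho=G+\sum_{j\notin L,\ \sigma_j\ne0}s_j|U_j|\psi_j,\qquad G=\sum_{j\in L}U_j\psi_j-f_\rho, \]
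with independent uniform signs $s_j$. We claim that the conditional expectation of $\mathcal L$ is at least $m^{-o(1)}S$, where
\[ S=\int\min\Big(1,\sum_{j\in J}Y_j^2\psi_j^2\Big)d\rho_X\le1 . \]

\noindent{\bf Step 2: The case $\mu\le1$.}
By \eqref{eq:order}, $|U_j|\ge|Y_j|/2$ on $J$. By symmetry and the Paley--Zygmund inequality, a Rademacher sum exceeds half its standard deviation in either prescribed direction with probability at least $c$. At each $x$, choose the direction of $G(x)$. This gives the lower bound $cS$.

\smallskip\noindent{\bf Step 3: The case $\mu>1$.}
By \eqref{eq:order}, $\|U_I\|\le\frac34\|F_I\|$. So $\|G\|_\infty\ge\|G\|_m\ge c$ and $\|U_L\|\le C\sqrt m\,\|G\|_\infty$. Since $|\sigma_j|>1/m$ on $L$, we can write $G=k*\vartheta'$ with
\[ |\vartheta'|\le|\vartheta|+m^{3/2}\|U_L\|\le Cm^2\|G\|_\infty . \]
By \eqref{eq:tail}, $G$ is uniformly within $m^{-2+o(1)}\|G\|_\infty$ of a polynomial of degree $\nu_1$. By \eqref{eq:small}, $|G|\ge e^{-C\nu_1}=m^{-o(1)}$ on a set of $\rho_X$-measure at least $1/2$. At each $x$, symmetry gives $|f_{\bm z}-f_\rho|\ge|G|$ with probability at least $1/2$. This proves the claim.

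\smallskip\noindent{\bf Step 4: Averaging.}
By the Paley--Zygmund inequality, the expectation of $S$ given the inputs is at least
\[ c\min(1,\varsigma^2)\int\min\Big(1,\sum_{j\in J}\psi_j^2\Big)d\rho_X\ge c\min(1,\varsigma^2)\Big(\int\min(1,V)\,d\rho_X-m^{-1+o(1)}\Big). \]
Proposition~\ref{pr:lev} finishes the Gaussian case.

The argument remains valid for $\varsigma^2=1/(6\log m)$. Conditioning this noise to $[-1,1]$ changes the law of the sample by at most $2m^{-2}$ in total variation. This proves the last assertion.
\end{proof}

\section{Conclusion}\label{sec:con}
A regularizer that keeps the sign of the \Krein\ inner product pays one noise variance for each negative eigenvalue of the kernel matrix. For the kernels considered here, the number of these eigenvalues is at most polylogarithmic when $a\le1$, and asymptotic to $\kappa m^{1-1/a}$ when $a>1$. In the second case no choice of weights or radius recovers the RKHS rate. Reversing the sign of the penalty on the negative eigenspace restores an in-sample error of order $1/m$, up to logarithms.

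\appendix
\section{Proof for Interpolation and Sampling}\label{app:int}
\begin{proof}[Proof of Proposition~\ref{pr:int} i)]
A direct use of \eqref{eq:small}, with failure probability polynomially small in $m$, would lose a factor $m^{C\nu}$. We avoid this by applying the Remez inequality on tiny cubes, to polynomials of much lower degree.

Fix $\eta\le\delta/(29d)$ so small that $s=\lfloor\eta\nu\rfloor$ satisfies $cm\le N_s\le\epsilon m$ for large $m$. Note that $N_\nu\ge(1+\epsilon)m$. Let $u(x)=(x^\beta)_{|\beta|\le\nu}$ and $\mathcal V=\operatorname{span}\{u(x_i):i<m\}$.

\smallskip\noindent{\bf Step 1: A derivative of low order is not small.}
Fix $z\in X$. The $N_s$ vectors $u_\beta=\partial^\beta u(z)/\beta!$, $|\beta|\le s$, have a unitriangular minor. So they span a parallelepiped of volume at least one. For $i<m$, let $d_i$ be the distance from $u(x_i)$ to the span of these vectors and $u(x_1),\dots,u(x_{i-1})$. This span is a proper subspace. Applying \eqref{eq:small} to a unit vector orthogonal to it gives
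\[ \E\big[d_i^{-1/(2\nu)}\,\big|\,x_1,\dots,x_{i-1}\big]\le C . \]
By Markov's inequality, $\prod_id_i\ge e^{-C\nu m}$ with probability at least $1-e^{-m}$. On this event, compute the volume of the whole family with the sample vectors first:
\[ e^{-C\nu m}\le\prod_{i<m}\|u(x_i)\|\prod_{|\beta|\le s}\dist(u_\beta,\mathcal V). \]
Since $\|u(x_i)\|\le e^{C\nu}$ and $N_s\ge cm$, one of the distances is at least $e^{-C\nu}$. Equivalently, some $P\in\PP_\nu$ with $\|P\|=1$ vanishes at $x_1,\dots,x_{m-1}$, and has a Taylor coefficient at $z$ of order at most $s$ and modulus at least $e^{-C\nu}$.

\smallskip\noindent{\bf Step 2: From derivatives to values.}
Partition $X$ into cubes of side $m^{-16}$. Let $Q$ be one of them, and apply Step 1 at a corner $z$ of $Q$. The Taylor polynomial $T$ of $P$ at $z$, of degree $3s$, satisfies
\[ \sup_Q|P-T|\le e^{C\nu}m^{-48s},\qquad\sup_Q|T|\ge e^{-C\nu}m^{-16s}. \]
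By Lemma~\ref{lem:remez}, $|T|\ge m^{-12s}\sup_Q|T|$ outside a subset of measure $4dm^{-4}|Q|$. Since $e^{C\nu}=o(m^s)$, we get $\dist(u(x),\mathcal V)\ge|P(x)|\ge m^{-29s}$ outside that subset.

Summing over the cubes, the set $\{x\in X:\dist(u(x),\mathcal V)<m^{-29s}\}$ has expected measure at most $4dm^{-4}+e^{-m}$. The point $x_m$ is independent of $\mathcal V$ and has a bounded density, so it avoids this set with probability $1-O(m^{-4})$. In that case $\ell_m$ exists with norm at most $m^{29s}\le\nu^{\delta\nu}$. A union bound over the $m$ indices completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:int} ii)]
It suffices to treat real polynomials. Lemma~\ref{lem:vc} and a union bound cover all $\nu$ with $C_0N_\nu\le m$. The remaining degrees are comparable to $n$. As $\delta$ is arbitrary, it is enough to treat $\nu=\lfloor(1-\epsilon)n\rfloor$, for which $N_\nu\le(1-\epsilon/2)m$.

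Let $m_1=\lfloor(1-\eta)N_\nu\rfloor$ with $\eta=\epsilon/(4C_0)$. Part i) gives Lagrange polynomials $\ell_i\in\PP_\nu$ for the first $m_1$ points, of norm at most $\nu^{\delta\nu}$. The space $E$ of polynomials in $\PP_\nu$ that vanish at these points has dimension at most $\eta m+1$. Conditionally on these points, Lemma~\ref{lem:vc} applies to $E$ and the remaining ones.

Given $P$, put $P_1=\sum_{i\le m_1}P(x_i)\ell_i$. Then $\|P_1\|\le m\nu^{\delta\nu}\|P\|_m$ and $P-P_1\in E$. Hence
\[ \|P-P_1\|\le e^{C\nu}\|P-P_1\|_m\le e^{C\nu}(\|P\|_m+\|P_1\|).\qedhere \]
\end{proof}

\section{Proof for the Index on Polynomials}\label{app:ind}
We first show that, in one variable, weighted polynomials of degree $\nu$ behave like functions of bandwidth $R_\nu$. The proof uses the classical potential of the Ullman distribution \cite[Section IV.5]{ST}.

\begin{lemma}\label{lem:band}
Let $\zeta>0$ and $\epsilon\in(0,1)$.\\
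i) If $\deg P\le\nu$ and $|P(t)|\le e^{\zeta|t|^a}$ on $\R$, then $|P(is)|\le e^{R_\nu(\zeta)|s|}$ for real $s$.\\
ii) For large $\nu$ and real $|x|\le(1-\epsilon)R_\nu(\zeta)$, some $P$ of degree at most $\nu$ satisfies $|e^{ixt}-P(t)|\le e^{-c\nu}e^{\zeta|t|^a}$ on $\R$.
\end{lemma}
\begin{proof}
After a dilation, $\zeta=\nu\gamma_a$ and $R_\nu=\nu/b$. Let $\mathcal G(z)=\log|z+\sqrt{z^2-1}|$ be the Green function of the complement of $[-1,1]$, and put
\[ \mathcal U(z)=\int_0^1ay^{a-1}\mathcal G(z/y)\,dy . \]
This function is continuous. Up to a constant, it is the integral of $\log|z-t|$ against a probability measure on $[-1,1]$. Integration by parts gives $\mathcal U(t)=\gamma_a|t|^a$ on $[-1,1]$, and $\mathcal U(t)\le\gamma_a|t|^a$ on $\R$. Since $\mathcal G(is)=\operatorname{arcsinh}|s|$, we have $\mathcal U(is)\le|s|/b$, and $\mathcal U(is)\sim|s|/b$ as $s\to0$.

Under the hypothesis of i), the maximum principle gives $\log|P|\le\nu\,\mathcal U$. This proves i).

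For ii), fix $s>0$ with $\mathcal U(is)>(1-\epsilon)s/b$ and $\mathcal U(2)>s/b$. Let $\Gamma_T$ be the boundary of $[-T,T]\times[-s,s]$, for $T\in\{2,4\}$. The function $\mathcal U$ is nondecreasing in $|\operatorname{Re}z|$ and in $|\operatorname{Im}z|$. Hence $\mathcal U(z)\ge(1-\epsilon)|\operatorname{Im}z|/b+c$ on both contours.

Let $Q_\nu$ have its $\nu$ zeros at equally spaced quantiles of the above measure. After normalization, $\nu^{-1}\log|Q_\nu|-\mathcal U\to0$ uniformly outside any neighborhood of $[-1,1]$. By the maximum principle on thin neighborhoods of the segment and the principle of descent \cite[Section I.6]{ST}, together with continuity of $\mathcal U$, this difference is at most $o(1)$ everywhere.

Let $P$ interpolate $e^{ixt}$ at the zeros of $Q_\nu$. Given $t\in\R$, choose $T$ with $||t|-T|\ge1$. Hermite's formula reads
\[ 1_{|t|<T}\,e^{ixt}-P(t)=\frac1{2\pi i}\oint_{\Gamma_T}\frac{Q_\nu(t)\,e^{ixz}}{Q_\nu(z)(z-t)}\,dz . \]
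The right-hand side has modulus at most $e^{-c\nu}e^{\nu\gamma_a|t|^a}$. For $|t|>T$, the omitted term $e^{ixt}$ obeys the same bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:ind}]
{\bf Lower bound.} Take $\zeta'<\zeta$, $\theta>0$ and $R=(1-\epsilon)R_\nu(\zeta')$. For $|x|\le R$, apply Lemma~\ref{lem:band} ii) in the variable $\omega\cdot x/|x|$. It shows that $e^{i\omega\cdot x}$ is within $Ce^{-c\nu}$ of $\PP_\nu$ in $L^2(W)$. By Fourier inversion, every $g\in PW_R$ is within $CR^{d/2}e^{-c\nu}\|g\|_{L^2}$ of $\PP_\nu$ in that norm.

By Lemma~\ref{lem:szego}, $[g]\le-\theta\|g\|_{L^2}^2$ on a subspace of $PW_R$ of dimension at least
\[ \big(|\{hW<-\theta\}|-o(1)\big)(2\pi)^{-d}|B_1|R^d . \]
For large $\nu$, the orthogonal projection onto $\PP_\nu$ maps this subspace injectively to a negative definite one. Let $\theta,\epsilon\to0$ and $\zeta'\to\zeta$.

\smallskip\noindent{\bf Upper bound.} Let $E\subseteq\PP_\nu$ be negative definite. Take $\theta>0$ so small that $D=\{h<\theta\}$ is bounded. Since $h\ge\theta-C1_D$ and $W\le1$,
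\begin{equation}\label{eq:conc}
[g]\le0\quad\Longrightarrow\quad\int_D|g|^2\ge c\|g\|_W^2 .
\end{equation}
Fix $\chi\in C_c^\infty$ equal to one on $D$. Take $\zeta'>\zeta$ and $R'=R_\nu(\zeta')$, and let $g\in\PP_\nu$ have $\|g\|_W=1$. For $\xi\in\operatorname{supp}\chi$ and a real unit vector $u$, \eqref{eq:nik} gives $|g(\xi+tu)|\le C\nu^de^{\zeta'|t|^a}$. By Lemma~\ref{lem:band} i),
\[ |g(\xi-isu)|\le C\nu^de^{R's}\qquad(s\ge0). \]
Let $x=|x|u$ with $|x|>R'$. For a fixed integer $l$, put
\[ \mathcal I(s)=e^{-s|x|}\int\sum_{j=0}^l\frac{(-is)^j}{j!}\,\partial_u^j\chi(\xi)\,g(\xi-isu)\,e^{-ix\cdot\xi}\,d\xi . \]
Then $\mathcal I(0)=\widehat{\chi g}(x)$ and $\mathcal I(\infty)=0$. After an integration by parts in $\xi$, the sum in $\mathcal I'(s)$ telescopes to the term containing $s^l\partial_u^{l+1}\chi$. So $|\mathcal I'(s)|\le C\nu^ds^le^{-(|x|-R')s}$, and
\[ |\widehat{\chi g}(x)|\le C\nu^d(|x|-R')^{-l-1}. \]
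Take $R=(1+\epsilon)R'$ and $l$ large. Since $R'\asymp\nu^b$, the projection $\tilde g$ of $\chi g$ on $PW_R$ satisfies $\|\tilde g-\chi g\|_{L^2}=o(1)$, uniformly in $g$. Also $\|\tilde g\|_{L^2}\le C$.

By \eqref{eq:conc}, the map $g\mapsto\tilde g$ is injective on $E$, and $\int_D|\tilde g|^2\ge c\|\tilde g\|_{L^2}^2$ on its image. Lemma~\ref{lem:szego} with $w=1_D$ gives $\dim E\le(|D|+o(1))(2\pi)^{-d}|B_1|R^d$. Let $\theta,\epsilon\to0$ and $\zeta'\to\zeta$.
\end{proof}

\section{Proof for Tail Exponents at Most One}
\begin{proof}[Proof of Proposition~\ref{pr:sub}]
We have $W\ge ce^{-2|\omega|^2}$. By Lemma~\ref{lem:smin} for this Gaussian weight, w.h.p.\ every $g=A\al$ satisfies $\sup_{\R^d}|g|\le\|\al\|\le e^{m^2}\|g\|_W$. In particular $A$ is injective. With $\sinc t=\sin t/t$, consider the truncated Ingham product \cite{Ingham}
\[ \chi(\omega)=\prod_{l=1}^d\Big(\sinc\omega_l\prod_{j\le m^2}\sinc\big(e(\zeta/j)^{1/a}\omega_l\big)\Big). \]
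The factors with $j\le\zeta|\omega_l|^a$ have modulus at most $1/e$. Therefore
\[ |\chi(\omega)|\le C\big(e^{-\zeta|\omega|^a}+e^{-m^2}\big)\prod_l|\sinc\omega_l| . \]
Let $D$ be the bounded set in \eqref{eq:conc}. For $\xi\in D$, the function $g\,\chi(\cdot-\xi)$ has $L^2$ norm at most $C\|g\|_W$. It belongs to $PW_R$ with $R=C\sum_{j\le m^2}j^{-1/a}$. Evaluating it at $\xi$ gives $|g(\xi)|^2\le CR^d\|g\|_W^2$.

Let $g_1,\dots,g_{m-p}$ be an $L^2(W)$-orthonormal basis of the image under $A$ of the nonpositive spectral subspace. The last bound gives $\sum_i|g_i|^2\le CR^d$ on $D$. Summing \eqref{eq:conc} over this basis yields $m-p\le CR^d$. Finally, $R=O(1)$ for $a<1$ and $R=O(\log m)$ for $a=1$.
\end{proof}

\end{document}
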